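# DETERMINISTIC QP-FREE METHODS NEED Θ(min{n, √n log(1/ε)}) LINEAR SYSTEMS FOR LINEAR AND CONVEX QUADRATIC PROGRAMS IN THE ORACLE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

QP-free and interior-point methods replace an inequality constrained problem by a sequence of linear systems. We determine how long this sequence must be for deterministic methods that access the problem only through such systems. The problems are linear programs and strictly convex quadratic programs in $n$ nonnegative variables, with a centered starting point. For large $n$ and every $0<\varepsilon\le1/2$, the worst-case number of systems needed to bring the objective error below $\varepsilon$ times the initial duality gap is $\Theta(\min\{n,\sqrt n\log(1/\varepsilon)\})$. For quadratic programs, the lower bound uses Hessians with condition number up to $(4n/\varepsilon)^2$. In this model the classical interior-point bound is therefore optimal in dimension and accuracy simultaneously, until it reaches the trivial bound $n$. A lower bound for identifying the active constraints follows.

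*Mathematics subject classification:* 90C20, 90C05, 90C51, 68Q17.

*Key words:* QP-free method, Interior-point method, Oracle complexity, Lower bound, Constraint identification.

## 1. Introduction

Let $e$ be the vector of ones in $R^n$. We study the quadratic program

$$\min\ q(x):=e^T(x-e)+\tfrac12(x-e)^TH(x-e)\qquad\text{subject to}\quad x\ge0, \tag{1.1}$$

where $H$ is symmetric positive definite, and the linear program

$$\min\ e^Tx\qquad\text{subject to}\quad x\in e+L,\quad x\ge0, \tag{1.2}$$

where $L\subseteq R^n$ is a subspace. In both problems $x=e$, with dual slack $s=e$, lies on the central path and has duality gap $n$. We call a feasible point an *$\varepsilon$-solution* if its objective error is at most $\varepsilon n$.

QP-free methods, also called methods of sequential systems of linear equations, were introduced by Panier, Tits and Herskovits [2] and developed in [3,4]. They solve a few linear systems where an SQP method would solve a quadratic program. Zhou, He and Wang [1] use at most three systems per iteration. They select a working set by a variant of the identification technique of [5], and they study superlinear convergence without strict complementarity. Such asymptotic results leave the basic question open: how many linear systems does it take to replace one quadratic program?

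Path-following methods need $O(\sqrt n\log(1/\varepsilon))$ systems [6–8]. The factor $\sqrt n$ can be replaced, up to logarithms, by the square root of the rank in linear programming [9], and by $n^{1/3}$ when $H$ is an M-matrix [10].

The published lower bounds that we know are of two kinds. Those of the first kind concern particular interior-point schemes or neighborhoods of the central path. Todd and Ye [11] obtained $\Omega(n^{1/3})$ for a class of long-step methods, and redundant Klee–Minty cubes give nearly $\sqrt n$ for path following [12]. Mut and Terlaky [13] obtained $n^{1/2-\delta}\log(1/\varepsilon)$ for a predictor-corrector method. Allamigeon, Gaubert and Vandame [14] showed that following a self-concordant central path is not strongly polynomial. These results do not constrain a method that ignores the path.

Bounds of the second kind concern oracles, such as matrix–vector products [15,16], or proximal oracles used by zero-respecting methods [17]. They do not cover linear solves with freely chosen weights.

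This paper proves, for deterministic methods that see $H$ or $L$ only through linear systems, that the worst-case number of systems is

$$\Theta\big(\min\{n,\ \sqrt n\log(1/\varepsilon)\}\big).$$

Here $n$ is large and $0<\varepsilon\le1/2$, and in (1.1) condition numbers up to $(4n/\varepsilon)^2$ are allowed. The precise statement is Theorem 5.1. It has the following features.

(a) No neighborhood, span or descent condition is imposed. The coefficient matrices may be dense and nonsymmetric, and computation between solves is free.

(b) The bound is the full product of $\sqrt n$ and $\log(1/\varepsilon)$, with no logarithmic loss. It does not follow by repeating a bound for fixed accuracy, because a method remembers all earlier systems. Most of the proof shows that this memory can be made useless.

(c) Exact solution, and exact identification of the active constraints, take $\Omega(n)$ systems when the conditioning is unrestricted.

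The proof uses a resisting oracle in the sense of Nemirovski and Yudin [15]. It also borrows row reweighting from Cohen et al. [18] and rounding at a vertex from Beck and Fiala [19].

Section 2 defines the model and shows how to resist one query. Section 3 treats accuracies down to an inverse power of $n$. Section 4 shows how to restart the construction, and Section 5 proves the main theorem. Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $e_l$ for the coordinate vectors, $\mathrm{Id}$ for an identity matrix and $\Pi_L$ for the orthogonal projector onto $L$. The operations $x\circ s$ and $x/s$ are componentwise. Logarithms are natural. No attempt is made to optimize constants.

## 2. The Model and the Adversary

**Assumption A1.** The method is deterministic. It knows $n$ and $\varepsilon$, chooses queries adaptively, receives exact replies, and then outputs a point.

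**Assumption A2.** For (1.2), a query is a pair $(M,r)$ with $d^TMd>0$ for all $d\ne0$. The reply is the unique solution of

$$Mp+w=r,\qquad p\in L,\quad w\in L^\perp. \tag{2.1}$$

**Assumption A3.** For (1.1), the method knows a number $\kappa>1$ such that $H$ belongs to $\mathcal H_\kappa:=\{H=H^T\mid\kappa^{-1}\mathrm{Id}\preceq H\preceq\kappa\,\mathrm{Id}\}$. A query is a triple $(P,Q,r)$ such that $PH'+Q$ is nonsingular for every $H'\in\mathcal H_\kappa$. The reply is $(d,Hd)$, where

$$(PH+Q)d=r. \tag{2.2}$$

**Remarks.** System (2.1) includes weighted least-squares problems and interior-point Newton systems. In (2.2), all diagonal $P,Q\ge0$ with $P+Q$ nonsingular are admissible. This covers gradient evaluations, Newton systems, and the working-set systems of [1]. One iteration of the algorithm of [1] on (1.1), including its line search, uses at most three queries.

**Lemma 2.1.** *For $H=\kappa^{-1}\Pi_L+\kappa\Pi_{L^\perp}$, every query (2.2) can be answered by one query (2.1) that is chosen without knowledge of $L$.*

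*Proof.* The matrix $\kappa P+Q$ is nonsingular. Put $M=(\kappa P+Q)^{-1}(\kappa^{-1}P+Q)$. If $(p,w)$ solves (2.1) with right-hand side $(\kappa P+Q)^{-1}r$, then $d=p+w$ solves (2.2) and $Hd=\kappa^{-1}p+\kappa w$.

It remains to check that $M$ is admissible. Suppose that $p\neq0$ and $p^TMp\le0$, and set $w=-Mp$ and $d=p+w$. Then $d\ne0$ and $\|p-w\|\le\|d\|$. A scaled reflection $C=C^T$ with $\|C\|\le1$ therefore maps $d$ to $p-w$. The matrix $H'=\frac12(\kappa+\kappa^{-1})\mathrm{Id}-\frac12(\kappa-\kappa^{-1})C$ belongs to $\mathcal H_\kappa$ and satisfies $(PH'+Q)d=0$. This contradicts A3. ∎

An adversary will answer queries (2.1) without fixing $L$. Let $X$ and $Y$ be the spans of the vectors $p$ and $w$ returned so far. The adversary keeps $X\perp Y$, so its replies are correct for every $L$ with $X\subseteq L\subseteq Y^\perp$.

A pair $(x,s)$ is *consistent* if $x-e\perp Y$ and $s-e\perp X$. A nonnegative consistent pair is a *certificate*. We put $G(x,s):=(x-e)^T(s-e)$ and define the *margin* by

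$$\gamma(x,s):=n-e^Tx-e^Ts=G(x,s)-x^Ts. \tag{2.3}$$

**Lemma 2.2.** *Let $n\ge2$. Suppose that the adversary can answer any $N$ successive queries and then exhibit a certificate with margin at least $3\varepsilon n/2$. Then a method that always finds an $\varepsilon$-solution of (1.2) needs at least $N$ queries in the worst case. The same holds for (1.1) if $\kappa\ge4n/\varepsilon$.*

*Proof.* Let a method output $\hat x\ge0$ after fewer than $N$ queries. Add the query $(\mathrm{Id},\hat x-e)$, and dummy queries if needed. Then $\hat x-e=p+w$ with $p\in X$ and $w\in Y$. Let $(x,s)$ be the final certificate, with margin $\gamma$, and put $u=x-e$ and $v=s-e$. Choose any $L$ with $X+\mathrm{span}\,u\subseteq L\subseteq Y^\perp$. Since $v\perp p$,

$$0\le s^T\hat x=e^Ts+e^T(\hat x-e)+v^Tw. \tag{2.4}$$

In (1.2), the point $x$ is feasible, and $\hat x$ is feasible only if $w=0$. In that case (2.4) gives $e^T\hat x\ge e^Tx+\gamma$.

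In (1.1), take $H$ as in Lemma 2.1. Then $q(x)=e^Tx-n+\|u\|^2/(2\kappa)$, while (2.4) gives

$$q(\hat x)\ge-e^Ts-v^Tw+\tfrac\kappa2\|w\|^2\ge-e^Ts-\|v\|^2/(2\kappa).$$

Since $\gamma>0$, we have $\|u\|^2+\|v\|^2\le n^2+2n\le2n^2$. Hence $q(\hat x)-q(x)\ge\gamma-n^2/\kappa>\varepsilon n$. ∎

We say that a reply *preserves* a pair if $X\perp Y$ still holds afterwards and the pair is still consistent. For a query $(M,r)$, write $\Sigma=(M+M^T)/2$.

**Lemma 2.3.** *Let $(e+u,e+v)$ be consistent, and let $n\ge\dim X+\dim Y+3$. Suppose that*

$$\|\Sigma^{-1/2}(r+M\xi+\eta+\alpha Mu+\alpha'v)\|^2\ge4\alpha\alpha'u^Tv \tag{2.5}$$

*for all $\xi\in X$, $\eta\in Y$ and $\alpha,\alpha'\in R$. Then some reply preserves the pair.*

*Proof.* Put $\hat X=X+\mathrm{span}\,u$ and $\hat Y=Y+\mathrm{span}\,v$. On $\hat X\times\hat Y$ consider the convex quadratic function

$$\psi(\xi,\eta):=\xi^Tr+\tfrac14\|\Sigma^{-1/2}(r-M^T\xi+\eta)\|^2=\tfrac14\|\Sigma^{-1/2}(r+M\xi+\eta)\|^2-\xi^T\eta .$$

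It is nonnegative by (2.5), so it has a minimizer $(\xi,\eta)$. Set $p=\frac12\Sigma^{-1}(r-M^T\xi+\eta)$. Stationarity says that $p$ lies in

$$\mathcal A:=\{p\mid p\perp\hat Y,\ r-Mp\perp\hat X\}.$$

It follows that $2p^T\Sigma p=p^Tr-\xi^Tr$, and so $p^T(r-Mp)=\psi(\xi,\eta)\ge0$.

The affine set $\mathcal A$ contains a line, along which $p^T(r-Mp)$ tends to $-\infty$. Thus this function vanishes at some $p\in\mathcal A$. The reply $(p,r-Mp)$ preserves the pair. ∎

The next lemma shows that (2.5) can be enforced, for any $M$, by one large change of $x$ and one large change of $s$.

**Lemma 2.4.** *Let $(x,s)$ be consistent, with $\dim X,\dim Y\le k$. Let $f_i\perp Y$ and $g_i\perp X$ for $i\in I$, where $|I|\ge10k+28$. Assume that the matrix $(f_i^Tg_j)$ differs from $\omega\,\mathrm{Id}$, $\omega>0$, by a matrix of rank at most $k$. For $i\neq j$ let*

$$x^{ij}=x+Kf_i-\beta_{ij}f_j,\qquad s^{ij}=s+Kg_j-\beta'_{ij}g_i,\qquad|\beta_{ij}|,|\beta'_{ij}|\le4.$$

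*Suppose that $|G(x^{ij},s^{ij})|\le\Gamma$ for all $i\ne j$, that $K\ge12$, and that $\omega(K-8)^2>16\Gamma$. Then every query has a reply that preserves one of the pairs $(x^{ij},s^{ij})$.*

*Proof.* The matrix $(f_i^Tg_j)$ has rank at least $9k+28$, so $n$ is large enough for Lemma 2.3. Assume that (2.5) fails for all the pairs. Put

$$\mathcal W=\Sigma^{-1/2}\big(MX+Y+\mathrm{span}\{r,M(x-e),s-e\}\big),\qquad\tilde a_i=\Sigma^{-1/2}Mf_i,\qquad\tilde b_i=\Sigma^{-1/2}g_i .$$

Let $a_i,b_i$ be the components of $\tilde a_i,\tilde b_i$ orthogonal to $\mathcal W$. We have

$$f_i^Tg_j=(\Theta\tilde a_i)^T\tilde b_j,\qquad\Theta:=(\Sigma^{-1/2}M\Sigma^{-1/2})^{-1}.$$

Here $\|\Theta\|\le1$, because $\Theta^{-1}$ is the identity plus a skew-symmetric matrix. Since $\dim\mathcal W\le2k+3$, some $a_i$ and some $b_j$ are nonzero.

For $i\neq j$ put $a=Ka_i-\beta_{ij}a_j$ and $b=Kb_j-\beta'_{ij}b_i$. The failure of (2.5) gives $\|\alpha a+\alpha'b\|^2<4|\alpha\alpha'|\Gamma$ for some $\alpha,\alpha'$. Hence $\|a\|\|b\|-|a^Tb|\le2\Gamma$, and therefore

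$$\|a\|^2\|b\|^2-(a^Tb)^2\le4\Gamma\|a\|\|b\|. \tag{2.6}$$

Multiplying all the $\tilde a_i$ by a positive number and dividing all the $\tilde b_i$ by it affects neither (2.6) nor the products $(\Theta\tilde a_i)^T\tilde b_j$. So we may assume that $\max\|a_i\|=\max\|b_j\|$. Let these maxima be attained at $i_*$ and $j_*$. Let $a_i'',b_i''$ be the components of $\tilde a_i,\tilde b_i$ orthogonal to

$$\mathcal W+\mathrm{span}\{a_{i_*},a_{j_*},b_{i_*},b_{j_*}\},$$

and let $\Delta$ be the largest of their norms.

For a pair $(i,j_*)$ we have $\|a\|/\|b\|\le(K+4)/(K-4)\le2$. By (2.6), $a$ is within distance $\sqrt{8\Gamma}$ of $\lambda b$ for some $|\lambda|\le2$. Projecting gives $K\|a_i''\|\le8\Delta+\sqrt{8\Gamma}$. The pairs $(i_*,j)$ give the same bound for $K\|b_j''\|$. Consequently $\Delta^2\le8\Gamma/(K-8)^2<\omega/2$.

The matrix $Z=((\Theta a_i'')^Tb_j'')$ thus has nuclear norm at most $|I|\Delta^2<\omega|I|/2$. But $Z-\omega\,\mathrm{Id}$ has rank at most $k+2(2k+7)\le|I|/2$. So at least $|I|/2$ singular values of $Z$ are at least $\omega$, a contradiction. ∎

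## 3. Moderate Accuracy

The adversary will apply Lemma 2.4 with coordinate spikes of relative height about $\sqrt n$. Each spike must be compensated on other coordinates, to keep the pair consistent with all earlier replies. We place the compensation for older replies on coordinates that have become geometrically larger than the rest.

The following lemma supplies these compensations. The numbers $r_l$ measure how much each coordinate may move. We write $\nu$ for the uniform probability measure on $\{1,\dots,m\}$.

**Lemma 3.1.** *Let $W_0\supseteq\dots\supseteq W_{t+1}=\{0\}$ be subspaces of $R^m$ with $\dim W_a-\dim W_{a+1}\le D$. Let $A_0,\dots,A_t$ be disjoint index sets. Let $r_l>0$ be constant on each $A_a$, with $\sum_{l\in A_a}r_l\ge40^am/2$. Assume that the uniform measure $\nu_a$ on $A_a$ satisfies*

$$|\nu_a(S)-\nu(S)|\le\delta_0\quad\text{for all }S=\{l\mid|y_l|>\lambda\},\ y\in W_a,\ \lambda>0. \tag{3.1}$$

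*Let $F\subseteq\bigcup A_a$ and $\alpha>0$, and suppose that*

$$\sum_{l\in F}r_l\le m/100,\qquad D/\alpha\le10^{-4}m,\qquad5^t\delta_0\le10^{-3}.$$

*Then there are a set $I\subseteq A_0\setminus F$ with $|I|\ge0.9|A_0|$ and vectors $c_i$, $i\in I$, supported in $A:=\bigcup A_a\setminus F$, such that*

$$e_i-c_i\perp W_0,\qquad|c_i(l)|\le\alpha r_l,\qquad\sum_{l\in A}c_i(l)^2/r_l\le\alpha. \tag{3.2}$$

*The $c_i$ span a space of dimension at most $\dim W_0$.*

*Proof.* Fix $\varrho>0$. For $\chi\in(0,1]^A$, equip $W_0$ with the quadratic form

$$\|y\|_\chi^2=\sum_{l\in A}\chi_lr_ly_l^2+\varrho\|y\|^2.$$

Choose $\chi$ to maximize $\alpha\sum r_l\log\chi_l$ minus the logarithm of the determinant of this form. A maximizer exists because the determinant is bounded away from zero.

Let $k_l\in W_0$ represent the functional $y\mapsto y_l$ in the corresponding inner product. The optimality conditions are

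$$\chi_l\|k_l\|_\chi^2\le\alpha,\quad\text{with equality on }B:=\{l\in A\mid\chi_l<1\}. \tag{3.3}$$

For $i\in I:=A_0\setminus(F\cup B)$, put $c_i(l)=\chi_lr_lk_i(l)$ on $A$. The two inequalities in (3.2) follow from (3.3) and the Cauchy–Schwarz inequality. Moreover, $y^T(e_i-c_i)=\varrho\,y^Tk_i$ for $y\in W_0$, and $\|\varrho k_i\|^2\le\varrho\alpha$. The $c_i$ depend linearly on $k_i\in W_0$. Letting $\varrho\to0$ along a sequence on which $I$ is constant and the $c_i$ converge proves everything except the bound on $|I|$.

To bound $|I|$, let $g$ be a standard Gaussian vector in $(W_0,\|\cdot\|_\chi)$. Let $g^a$ be its orthogonal projection onto $W_a$ in this norm. Then

$$\sum_{l\in A}\chi_lr_l\,\mathbb E(g^a_l-g^{a'}_l)^2\le(a'-a)D\qquad(a<a'). \tag{3.4}$$

Put $\theta=2D/(\alpha m)\le2\cdot10^{-4}$. Let $p_a$ be the probability that $|g^a_l|>2^{-a}\sqrt\alpha$, where $l$ is drawn from $\nu$ independently of $g$. In particular $p_{t+1}=0$.

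For $l\in B$, the variable $\sqrt{\chi_l}\,g_l$ has variance $\alpha$, so its modulus exceeds $\sqrt\alpha$ with probability more than $1/4$. Split $g=g^{a+1}+(g-g^{a+1})$. Apply (3.1) to the first part, and (3.4) with Markov's inequality to the second. This gives

$$\tfrac14\nu_a(B)\le p_{a+1}+\delta_0+4\theta\,10^{-a}. \tag{3.5}$$

Splitting $g^a=g^{a+1}+(g^a-g^{a+1})$ in the same way, and using $\chi_l=1$ on $A\setminus B$, gives

$$p_a\le p_{a+1}+\nu_a(B)+\nu_a(F)+2\delta_0+4\theta\,10^{-a}.$$

Since $\nu_a(F)\le0.02\cdot40^{-a}$, we obtain $p_a\le5p_{a+1}+6\delta_0+0.024\cdot10^{-a}$. Multiply by $5^a$ and sum over $1\le a\le t$ to get $p_1\le0.007$. Now (3.5) yields $\nu_0(B)+\nu_0(F)<0.1$. ∎

We shall use two standard facts.

**Warren's bound** [20]. A family of $N$ polynomials of degree at most $d$ in $D\le N$ real variables has at most $(CdN/D)^D$ sign vectors in $\{-,0,+\}^N$, where $C$ is an absolute constant.

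**Hoeffding's inequality** [21]. A sum of at most $m$ independent variables, each with values in an interval of length $\ell$, deviates from its mean by more than $\Delta$ with probability at most $2\exp(-2\Delta^2/(\ell^2m))$.

A *chart* for $(X,Y)$, of size $m$, weight $\omega>0$ and margin $\gamma>0$, is a pair of affine maps $x(z)=x^\circ+Ez$ and $s(z')=s^\circ+E'z'$ on $R^m$ with two properties.

(C1) All pairs $(x(z),s(z'))$ are consistent, and $E^TE'=\omega\,\mathrm{Id}$.

(C2) If $z,z'\ge0$ and $e^Tz=e^Tz'=2m$, then $(x(z),s(z'))$ is a certificate with margin $\gamma$, and $x(z)^Ts(z')=\omega z^Tz'$.

Fix a chart, a large $m$, and an integer $J$ with $1\le J\le10^{-3}\log m$. Assume that

$$\dim X,\dim Y\le m/100,\qquad\gamma\le200\,\omega m\,400^{-2(J-1)}. \tag{3.6}$$

Set

$$T=\lfloor10^{-7}\sqrt m\rfloor,\qquad K=70\sqrt m,\qquad\alpha=1/(4K),\qquad\pi=m^{-1/100},\qquad\delta_0=m^{-1/200}.$$

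For large $m$ we have $400^{2J}\le m^{0.02}$, $5^J\delta_0\le10^{-3}$ and $4J\pi\le\delta_0/2$.

The adversary plays phases $t=0,\dots,J-1$, each consisting of $T$ queries. As $X$ and $Y$ grow, put

$$V=\mathrm{span}\,e+E^TY,\qquad V'=\mathrm{span}\,e+E'^TX.$$

Initially both spaces equal $\mathrm{span}\,e$. Changing $z$ orthogonally to $V$, and $z'$ orthogonally to $V'$, preserves consistency and the two sums. At the start of phase $t$, with $h=400^{-t}$, the following conditions will hold.

(I1) We have $z,z'\ge0$ and $e^Tz=e^Tz'=2m$, and $(x(z),s(z'))$ is consistent.

(I2) We have $z_l=z'_l=2h$ on a set $R$ with $|R|\ge(1-3t\pi)m$, and $\sum_{l\notin R}z_lz_l'\le tm^{0.85}$.

(I3) Outside $R$ there are disjoint sets $A_a,A_a'$, $1\le a\le t$, each of size at least $\pi m/2$. On $A_a$ we have $z'_l=0$ and $z_l\ge2h\,40^a/\pi$. The set $A_a$ satisfies (3.1) with $W_a$ equal to the space $V$ at the end of phase $t-a$. The symmetric statements hold for $A'_a$.

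For $t=0$, take $z=z'=2e$ and $R=\{1,\dots,m\}$.

**Lemma 3.2.** *If (I1)–(I3) hold, the adversary can answer the $T$ queries of phase $t$. At the end, (I1) holds and $z^Tz'\le10h^2m$. More precisely:*

*(i) on at most $2T$ indices of $R$ we have $z_lz'_l=0$, and on the rest of $R$ we have $z_l,z_l'\in[h,3h]$;*

*(ii) on $A_a$ we have $z'_l=0$ and $z_l\ge h\,40^a/\pi$, and symmetrically on $A'_a$;*

*(iii) all other entries are unchanged.*

*Proof.* We describe the changes of $z$. Those of $z'$ are symmetric.

Put $A_0=R$, with $r_l=1$ on $A_0$ and $r_l=40^a/\pi$ on $A_a$. Each query will *retire* two indices of $R$, for both $z$ and $z'$. On the indices that are not retired, $z$ will equal its value at the start of the phase plus $hd$. The vector $d$ is supported in $\bigcup A_a$ and is initially zero. After $\ell$ queries we maintain

$$|d_l|\le r_l,\qquad\sum d_l^2/r_l\le2K\ell. \tag{3.7}$$

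Let $F$ consist of the retired indices and those with $|d_l|>r_l/2$. Then $\sum_Fr_l\le2T+8KT\le m/100$. Apply Lemma 3.1 with $W_0=V+\mathrm{span}(d/r)$, with $W_a$ from (I3), and with $D=T+2$. Condition (3.1) holds for $A_0$ because $|R|\ge(1-\delta_0)m$.

Doing the same for $z'$, we obtain vectors $c_i$ and $c_i'$ on a common set $I\subseteq R$ with $|I|\ge0.8|R|\ge m/2$. For distinct $i,j\in I$, define

$$z^{ij}=z+hK(e_i-c_i)-h\beta_{ij}(e_j-c_j),\qquad z'^{\,ij}=z'+hK(e_j-c'_j)-h\beta'_{ij}(e_i-c'_i).$$

Choose the coefficients so that $z^{ij}_j=0$ and $z'^{\,ij}_i=0$. Thus

$$\beta_{ij}=\frac{z_j/h-Kc_i(j)}{1-c_j(j)}\in[0,4],$$

and likewise for $\beta_{ij}'$. The indices $i$ and $j$ are retired, and $d$ is replaced by $d-Kc_i+\beta_{ij}c_j$.

Only entries of $d$ outside $F$ change, each by at most $(K+4)\alpha r_l\le r_l/2$. Since $d/r\in W_0$, we have $c_i^T(d/r)=d_i$ and $c_j^T(d/r)=d_j$. Hence $\sum d_l^2/r_l$ grows by at most $(K+4)+(K+4)^2\alpha\le2K$. So (3.7) persists for every choice of $(i,j)$.

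It follows that every trial pair satisfies (I1) and (i)–(iii). Its inner product is at most $9h^2m+tm^{0.85}\le10h^2m$. By (C2), (2.3) and (3.6), the corresponding certificate has

$$0\le G\le210\,\omega h^2m=:\Gamma.$$

Put $f_i=hE(e_i-c_i)$ and $g_i=hE'(e_i-c'_i)$. The matrix $(f_i^Tg_j)$ differs from $\omega h^2\mathrm{Id}$ by a matrix of rank at most $2(JT+2)$. Also $(K-8)^2>16\cdot210\,m$. Lemma 2.4 applies with $k=\lfloor m/50\rfloor$. It provides a reply and a trial pair preserved by that reply. ∎

**Lemma 3.3.** *After phase $t<J-1$, the adversary can change $(z,z')$ so that (I1)–(I3) hold for phase $t+1$.*

*Proof.* Let $R^\circ$ be the set of indices of $R$ that were not retired, and put $h_+=h/400$. Label each $l\in R^\circ$ independently by $+$, $-$ or $0$, with probabilities $\pi$, $\pi$ and $1-2\pi$. Assign to $z_l$ the respective target values

$$\frac{z_l-2h_+(1-2\pi)}{\pi},\qquad0,\qquad2h_+ .$$

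Define targets for $z_l'$ in the same way, with $+$ and $-$ interchanged. Let $\xi_{l,o}$ be the target of $z_l$ under the label $o$, minus $z_l$. Its mean over $o$ is zero.

Consider the sets of labelled indices

$$\{(l,o)\mid1+\xi_{l,o}y_l>\lambda\},\qquad\{(l,+)\mid|y_l|>\lambda\}\qquad(y\in V,\ \lambda\in R),$$

and their counterparts for $z'$. Since $\dim V,\dim V'\le JT+1$, Warren's bound shows that there are at most $\exp(m^{0.51})$ such sets. By Hoeffding's inequality, there is a labelling for which the number of realized pairs in each set is within $m^{0.77}$ of its mean. Fix it, and write $\xi_l$ for the realized increments.

We now cancel a few increments to restore exact consistency. Maximize $\sum_{l\in R^\circ}\tau_l$ subject to $0\le\tau_l\le1$ and $\tau\circ\xi\perp V$. By linear programming duality, the optimal value is

$$\min_{y\in V}\sum_{l\in R^\circ}(1+\xi_ly_l)^+ .$$

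For fixed $y$ and $l$, the mean over $o$ of $\min\{(1+\xi_{l,o}y_l)^+,1/\pi\}$ is at least one. Indeed, if the truncation is active for some label, that label alone contributes at least one. Otherwise Jensen's inequality applies. Integrating the deviation bound over $0<\lambda<1/\pi$ shows that the optimal value is at least $|R^\circ|-m^{0.78}$.

An optimal vertex has at most $\dim V$ fractional entries. So $\tau_l=1$ for all but $2m^{0.78}$ indices. Replace $z$ by $z+\tau\circ\xi$, and treat $z'$ in the same way. Condition (I1) is preserved.

Both targets are reached outside an exceptional set of at most $m^{0.8}$ indices. This set adds at most $9\pi^{-2}m^{0.8}\le m^{0.85}$ to the sum in (I2). Let the new sets $R$, $A_1$ and $A_1'$ be the nonexceptional indices labelled $0$, $+$ and $-$. Increase the subscripts of the older sets by one. The set $R$ has lost at most $3\pi m$ indices during the phase, so (I2) holds.

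On $A_1$ we have $z_l\ge h/(2\pi)\ge2h_+\cdot40/\pi$. On the older sets, the required lower bound follows from Lemma 3.2(ii). Finally, for every set $S$ in (3.1) with $y\in V$, and also for $S=R^\circ$,

$$\big|\,|A_1\cap S|-\pi|R^\circ\cap S|\,\big|\le2m^{0.8}.$$

Since $|R^\circ|\ge(1-\delta_0/2)m$, this gives (3.1) and $|A_1|\ge\pi m/2$. The argument for $A_1'$ is the same. ∎

Lemmas 3.2 and 3.3 prove the following result.

**Proposition 3.4.** *Let $m$ be sufficiently large, let $1\le J\le10^{-3}\log m$, and let a chart satisfy (3.6). Then the adversary can answer $J\lfloor10^{-7}\sqrt m\rfloor$ further queries and end with a certificate $(x,s)$ of margin $\gamma$ such that*

$$x^Ts\le10\,\omega m\,400^{-2(J-1)}.$$

## 4. Restarting the Adversary

We now construct a new chart, even after a number of queries proportional to $n$. This reduces the margin by a power of $n$. The loss is affordable because each chart lasts for $\Omega(\sqrt n\log n)$ queries.

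Throughout this section, $n$ is large and $\dim X,\dim Y\le k:=\lfloor c_0n\rfloor$, where $c_0\le1/200$ is a small absolute constant. We are given a certificate $(\bar x,\bar s)$ with margin $\gamma>0$ and $\bar x^T\bar s\le10\gamma$. Put $\mu_0=\gamma/(40000n)$ and $\delta=1/2000$.

**Lemma 4.1.** *There are $\mu_1>\mu_0$ and a continuous curve of certificates $(x^\mu,s^\mu)$, $\mu\in[\mu_0,\mu_1]$, with $x^\mu\circ s^\mu=\mu e$, such that:*

*(i) all $s^\mu$ lie in one subspace of dimension at most $k+2$;*

*(ii) $G_\mu:=G(x^\mu,s^\mu)/\mu$ satisfies $G_\mu\ge n/4$, $G_{\mu_0}\ge16n$ and $G_{\mu_1}=n/4$;*

*(iii) $x^\mu\ge x^{\mu_0}/(2n)$ and $s^\mu\ge s^{\mu_0}/(2n)$.*

*Proof.* Put $\bar v=\bar s-e$ and $\bar G=G(\bar x,\bar s)\in[\gamma,11\gamma]$. For $\mu>0$, let $x^\mu$ minimize

$$e^Tx+\frac{(\bar v^T(x-e))^2}{2\bar G}-\mu\sum_l\log x_l\qquad\text{subject to}\quad x-e\perp Y.$$

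The minimizer is unique and depends continuously on $\mu$. With $\tau_\mu=\bar v^T(x^\mu-e)/\bar G$, optimality gives

$$s^\mu:=\mu e/x^\mu\in e+\tau_\mu\bar v+Y.$$

This proves consistency and (i). It also gives $G(x^\mu,s^\mu)=\tau_\mu^2\bar G$ and

$$(\tau_\mu-1)^2\bar G=(x^\mu-\bar x)^T(s^\mu-\bar s)\le n\mu+\bar G-\gamma.$$

Hence $\tau_{\mu_0}\ge1/44$, and so $G_{\mu_0}\ge16n$. On the other hand, $x_l^\mu+s_l^\mu\ge2\sqrt\mu$ implies $G(x^\mu,s^\mu)\le n(1-\sqrt\mu)^2$, which vanishes at $\mu=1$. Let $\mu_1$ be the first $\mu>\mu_0$ with $G_\mu=n/4$. This proves (ii).

Finally, $(x^\mu-x^{\mu_0})^T(s^\mu-s^{\mu_0})=(\tau_\mu-\tau_{\mu_0})^2\bar G\ge0$. Therefore $(x^\mu)^Ts^{\mu_0}+(x^{\mu_0})^Ts^\mu\le2n\mu$. Bounding each term of this sum by $2n\mu$ gives (iii). ∎

Define the subspaces

$$\mathcal V_\mu=(X+\mathrm{span}\,e)\circ s^\mu+(Y+\mathrm{span}\,e)/s^\mu+\mathrm{span}\,e.$$

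Let $y_l\in R^{k+1}$ be the rows of a matrix whose columns span $Y+\mathrm{span}\,e$. We say that an index set $B$ *covers* $l$ if

$$x_l^{\mu_0}y_l=\sum_{i\in B}c_{li}\,x_i^{\mu_0}y_i\quad\text{with all }|c_{li}|\le1. \tag{4.1}$$

*Dual covering* is defined in the same way, with $X$ and $s^{\mu_0}$ in place of $Y$ and $x^{\mu_0}$.

**Lemma 4.2.** *There is $\sigma\in\{-1,1\}^n$ such that $|\sum_{l\in S}\sigma_l|\le\delta n$ for all of the following sets $S$:*

*(i) the sets $\{l\mid a_l>0\}$, where $a\in\mathcal V_\mu$ and $\mu\in[\mu_0,\mu_1]$;*

*(ii) the sets of indices not covered, or not dually covered, by a set of at most $k+1$ indices.*

*Proof.* In (i), $a$ has the same signs as $s^\mu\circ a$. By Lemma 4.1(i), the entries of $s^\mu\circ a$ are fixed polynomials of degree at most three in at most $3k+5$ parameters. In (ii) there are at most $2\sum_{i\le k+1}\binom ni$ sets. By Warren's bound, the total number of sets is $\exp(O(c_0\log(1/c_0))n)$.

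A random $\sigma$ violates the inequality for a given set with probability at most $2\exp(-\delta^2n/2)$. For small $c_0$, a union bound completes the proof. ∎

**Lemma 4.3.** *There is a certificate $(x,s)$ with $x^Ts=0$ and margin $\mu_0n^{-5}$ that has the following property. The inequality $x_l\ge x_l^{\mu_0}/(2n)$ holds for all but $129\delta n$ of the indices with $\sigma_l=1$. The inequality $s_l\ge s_l^{\mu_0}/(2n)$ holds for all but $129\delta n$ of the indices with $\sigma_l=-1$.*

*Proof.* We construct a complementary certificate for each $\mu$, and then choose $\mu$ to obtain the required margin.

*Step 1: construction.* Put

$$\tilde X=X/x^\mu,\qquad\tilde Y=Y/s^\mu,\qquad u=(x^\mu-e)/x^\mu,\qquad v=(s^\mu-e)/s^\mu .$$

Then $\tilde X\perp\tilde Y$, $u\perp\tilde Y$, $v\perp\tilde X$ and $u^Tv=G_\mu$. All of these subspaces and vectors lie in $\mathcal V_\mu$. A pair

$$x=x^\mu\circ(e+p),\qquad s=s^\mu\circ(e+w)$$

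is consistent if $p\perp\tilde Y$ and $w\perp\tilde X$. Moreover, $G(x,s)=\mu(u+p)^T(v+w)$.

Since $G_\mu>0$, the space $\tilde X+\tilde Y+\mathrm{span}\,v$ has constant dimension. Let $\Pi_0$ be the projector onto its orthogonal complement, and put

$$\Pi=\Pi_0-\frac{(\Pi_0u)(\Pi_0u)^T}{1+\|\Pi_0u\|^2}.$$

The matrix $\Pi$ is continuous in $\mu$ and annihilates $\tilde X$, $\tilde Y$ and $v$. It satisfies $0\preceq\Pi\preceq\mathrm{Id}$ and $u^T\Pi u\le1$. The range of $\mathrm{Id}-\Pi$ lies in $\mathcal V_\mu$.

Let $p$ solve the convex quadratic program

$$\min\ e^Tp+\frac{(v^Tp)^2}{2G_\mu}+\tfrac12(p-2\sigma)^T\Pi(p-2\sigma)\qquad\text{subject to}\quad p\perp\tilde Y,\quad e+p\ge0. \tag{4.2}$$

The objective is coercive on the feasible set, so a solution exists. Put $\tau=v^Tp/G_\mu$. The KKT conditions provide $\eta\in\tilde Y$ such that

$$w:=\tau v+\Pi(p-2\sigma)+\eta$$

satisfies $e+w\ge0$ and $(e+p)^T(e+w)=0$. Since $w\perp\tilde X$, we obtain a complementary certificate $(x,s)$.

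*Step 2: estimates.* We have $p-w=2\sigma+y$ with $y\in\mathcal V_\mu$. Let $\hat y$ be $y$ with its entries clipped to $[-2,2]$. Then $|2\sigma_l+y_l|\ge2+\sigma_l\hat y_l$. Integrating Lemma 4.2(i) over the level sets of $y$ gives $|\sigma^T\hat y|\le4\delta n$. By complementarity,

$$n-p^Tw=e^T(e+p)+e^T(e+w)=\|2\sigma+y\|_1\ge2n-4\delta n.$$

On the other hand,

$$p^Tw=\tau^2G_\mu+(p-\sigma)^T\Pi(p-\sigma)-\sigma^T\Pi\sigma,$$

and $\sigma^T\Pi\sigma\le n$. Therefore

$$-n\le p^Tw\le-n+4\delta n,\qquad\tau^2G_\mu+(p-\sigma)^T\Pi(p-\sigma)\le4\delta n. \tag{4.3}$$

*Step 3: density.* Put $\zeta=\Pi(p-\sigma)$. By (4.3), at most $64\delta n$ entries of $\zeta$ exceed $1/4$ in modulus. We can write

$$e+p=a+\sigma+\zeta,\qquad e+w=a'-\sigma+\zeta,\qquad a,a'\in\mathcal V_\mu .$$

If $a_l<3/4$ and $\sigma_l=-1$, then $1+p_l\ge0$ forces $\zeta_l>1/4$. By Lemma 4.2(i), at most $65\delta n$ indices therefore have $a_l<3/4$ and $\sigma_l=1$. Hence $1+p_l\ge1$ for all but $129\delta n$ of the indices with $\sigma_l=1$.

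The same argument applies to $e+w$ on the indices with $\sigma_l=-1$. Lemma 4.1(iii) now gives the stated lower bounds, for every $\mu$.

*Step 4: the margin.* By complementarity, the margin $\gamma_\mu$ of our certificate equals $G(x,s)$. Thus

$$\gamma_\mu/\mu=G_\mu+2\tau G_\mu+u^T\Pi(p-2\sigma)+p^Tw. \tag{4.4}$$

From (4.3) and $u^T\Pi u\le1$ we obtain

$$|\gamma_\mu/\mu-(G_\mu-n)|\le4\sqrt{\delta nG_\mu}+4\delta n+2\sqrt n .$$

By Lemma 4.1(ii), it follows that $\gamma_{\mu_0}\ge n\mu_0$ and $\gamma_{\mu_1}<0$.

The right-hand side of (4.4) is determined by $v^Tp$ and $\Pi p$. By convexity, these are the same for all solutions of (4.2). In the variable $x$, problem (4.2) has a fixed feasible set. Its objective is jointly continuous in $(x,\mu)$ and uniformly coercive. So solutions remain bounded and their limits are solutions, which shows that $\gamma_\mu$ is continuous. The intermediate value theorem gives a $\mu$ with $\gamma_\mu=\mu_0n^{-5}$. ∎

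**Proposition 4.4.** *For every $\lambda\in[1,n/2]$ there is a chart for $(X,Y)$ of size $m\in[n/2,n]$, margin $\gamma_+\ge\gamma n^{-7}$ and weight $\omega=\lambda\gamma_+/m$.*

*Proof.* Take $(x,s)$ from Lemma 4.3, and put $\gamma_+=\mu_0n^{-5}\ge\gamma n^{-7}$.

Among the vectors $x_l^{\mu_0}y_l$ for which $x_l\ge x_l^{\mu_0}/(2n)$, choose a basis of their span with maximum volume. Let $B$ be its index set. By Cramer's rule, $B$ covers all these indices. So at most $129\delta n$ uncovered indices have $\sigma_l=1$. By Lemma 4.2(ii), at most $259\delta n$ indices are uncovered in all. Choose $B'$ in the same way on the dual side.

Keep $x$ fixed on $B$. By Carathéodory's theorem, its other entries can be replaced by a nonnegative vector supported on at most $k+1$ of their positive positions, without changing $\sum x_ly_l$. Do the same for $s$. The resulting pair $(x^\circ,s^\circ)$ is a complementary certificate with margin $\gamma_+$. Each of its two vectors has at most $2k+2$ nonzero entries.

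Let $R$ consist of the indices outside both supports that are covered by $B$ and dually covered by $B'$. Then

$$m:=|R|\ge n-518\delta n-4k-4\ge n/2.$$

Put $h^2=\lambda n^{-5}/m$, so that $h\le1/(4n^2)$. For $l\in R$, use the coefficients in (4.1) and their dual counterparts to define the columns

$$Ee_l=h\Big(x_l^{\mu_0}e_l-\sum_{i\in B}c_{li}x_i^{\mu_0}e_i\Big),\qquad E'e_l=h\Big(s_l^{\mu_0}e_l-\sum_{i\in B'}c'_{li}s_i^{\mu_0}e_i\Big).$$

They are orthogonal to $Y+\mathrm{span}\,e$ and to $X+\mathrm{span}\,e$, respectively. Hence consistency and the margin are the same for all $z,z'$. The sets $R$, $B$ and $B'$ are disjoint, so $E^TE'=h^2\mu_0\,\mathrm{Id}=\omega\,\mathrm{Id}$.

If $z\ge0$ and $e^Tz=2m$, then for $i\in B$,

$$(x^\circ+Ez)_i\ge x_i^{\mu_0}\big(1/(2n)-2mh\big)\ge0.$$

The same holds on the dual side. The supports of $x^\circ+Ez$ and $s^\circ+E'z'$ meet only in $R$, so their inner product is $\omega z^Tz'$. This proves (C1) and (C2). ∎

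## 5. The Number of Linear Systems

Let $N_{LP}(n,\varepsilon)$ be the least $N$ such that some method satisfying A1 and A2 finds an $\varepsilon$-solution of every problem (1.2) with at most $N$ queries. Define $N_{QP}(n,\kappa,\varepsilon)$ in the same way for (1.1), under A1 and A3.

**Theorem 5.1.** *There are absolute constants $c,C>0$ and $n_0$ with the following property. For all $n\ge n_0$, $0<\varepsilon\le1/2$ and $\kappa\ge4n/\varepsilon$, both $N=N_{LP}(n,\varepsilon)$ and $N=N_{QP}(n,\kappa,\varepsilon)$ satisfy*

$$c\min\{n,\sqrt n\log(1/\varepsilon)\}\le N\le C\min\{n,\sqrt n\log(1/\varepsilon)\}.$$

*Proof.* *Upper bound.* With $n$ queries a method can recover $\Pi_L$ or $H$, and then solve the problem exactly. Alternatively, it can run the short-step primal–dual method of [7,8] from $(e,e)$. That method stays feasible and reduces $x^Ts$ from $n$ to $\varepsilon n$ in $O(\sqrt n\log(1/\varepsilon))$ Newton steps. Each step is one query, with $M=\mathrm{diag}(s/x)$ for (1.2), and with $P=\mathrm{diag}(x)$ and $Q=\mathrm{diag}(s)$ for (1.1).

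*Lower bound for $\varepsilon\ge n^{-15}$.* Start with $X=Y=\{0\}$. Put $\gamma=3\varepsilon n/2$ and $\varrho=(1-\gamma/n)/4\ge1/16$. The maps $x(z)=\varrho z$ and $s(z')=\varrho z'$ form a chart of size $n$, weight $\omega=\varrho^2$ and margin $\gamma$. Let

$$J=\min\Big\{\lfloor10^{-3}\log n\rfloor,\ 1+\Big\lfloor\frac{\log(1/(2\varepsilon))}{2\log400}\Big\rfloor\Big\}.$$

Then $\gamma/(\omega n)\le384\varepsilon\le192\cdot400^{-2(J-1)}$, so (3.6) holds. In this range $J=\Omega(\log(1/\varepsilon))$. Proposition 3.4 and Lemma 2.2 give $N=\Omega(\sqrt n\log(1/\varepsilon))$.

*Lower bound for $\varepsilon<n^{-15}$.* Start with $X=Y=\{0\}$ and the certificate $(0,0)$, whose margin is $n$. Put $J=\lfloor10^{-3}\log(n/2)\rfloor$ and $\lambda=400^{2(J-1)}\le n/2$.

A *round* consists of Proposition 4.4 followed by Proposition 3.4. The chart has $\gamma_+=\omega m/\lambda$, as (3.6) requires. The round ends with a certificate satisfying $x^Ts\le10\gamma_+$, so another round can follow as long as $\dim X,\dim Y\le c_0n$.

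Each round divides the margin by at most $n^7$. It answers between $c_1\sqrt n\log n$ and $\sqrt n\log n$ queries, where $c_1>0$ is an absolute constant. Play

$$\min\Big\{\Big\lfloor\frac{\log(1/(2\varepsilon))}{7\log n}\Big\rfloor,\ \Big\lfloor\frac{c_0\sqrt n}{\log n}\Big\rfloor\Big\}$$

rounds. The dimensions never exceed $c_0n$, and the final margin is at least $2\varepsilon n$. The number of queries answered is $\Omega(\min\{n,\sqrt n\log(1/\varepsilon)\})$. Lemma 2.2 completes the proof. ∎

The freedom in the choice of $L$ in Lemma 2.2 shows that the lower bound for (1.2) also holds when $\dim L=\lfloor n/2\rfloor$ is known in advance.

For the solution $x^*$ of (1.1), let $I_0$ be the active set, and let $I_0^+\subseteq I_0$ be the set of constraints with positive multipliers. The working sets of [1] are designed to lie between these two sets.

**Corollary 5.2.** *Let $n\ge n_0$ and $\kappa\ge8n$. Suppose that a method satisfying A1 and A3 outputs, for every $H\in\mathcal H_\kappa$, a set $\mathcal J$ with $I_0^+\subseteq\mathcal J\subseteq I_0$. Then it needs at least*

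$$c\min\{n,\sqrt n\log(\kappa/(4n))\}-1$$

*queries in the worst case.*

*Proof.* The equations $x_l=0$ for $l\in\mathcal J$ and $(\nabla q(x))_l=0$ for $l\notin\mathcal J$ form one admissible query, and their solution is $x^*$. Apply Theorem 5.1 with $\varepsilon=4n/\kappa$. ∎

**Remark.** A close starting point does not remove this cost. For $\tau>0$, minimizing $\tau^2q(x/\tau)$ from $x=\tau e$ has the same query complexity as (1.1), with the error measured in units of $\tau^2$. As $\tau\to0$, this is an arbitrarily small perturbation of $\min\{\frac12x^THx\mid x\ge0\}$, started arbitrarily near its solution. That solution satisfies linear independence and the strong second-order condition, and only strict complementarity fails. An SQP method with the exact Hessian solves each perturbed problem in one iteration, whereas Theorem 5.1 applies to QP-free methods for every $\tau$.

## 6. Conclusions

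We have determined, up to absolute constants, how many linear systems a deterministic method needs for (1.2), and for (1.1) with $\kappa\ge4n/\varepsilon$, when it has no other access to the data. Short-step path following is optimal until $\sqrt n\log(1/\varepsilon)$ reaches $n$. Beyond that point it is optimal to recover the whole problem. In particular, no choice of working sets, weights or stored multipliers improves the worst-case order.

The theorem does not bound the arithmetic cost of algorithms that read the entries of the data or exploit additional structure. Its constants are far too small, and $n_0$ far too large, to predict practical iteration counts. The adversary also relies on determinism, and we do not know whether the same bound holds for randomized methods.
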